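# How Many Models Does Active Offline Reinforcement Learning Need? An Exact Threshold at 2D+1

Claude

*Autonomous unpublished manuscript*

## Abstract

Active offline reinforcement learning (RL) supplements logged data with a few queries, placed where the value estimate is uncertain. Theory measures this uncertainty by a Gaussian Process (GP) posterior variance. Implementations often use the disagreement of an ensemble, whose randomness is drawn once and then steers the data collection. We determine exactly what this substitution costs.

Consider a kernel of dimension $D$ and an ensemble of $K\ge D+3$ members. Under any adaptive collection of $T$ samples, disagreement understates the posterior standard deviation by at most a factor $T^{(D-1)/(2(K-D-1))+o(1)}$, and this exponent is attained. This produces a phase transition for rules that approximately maximize disagreement, for every $D\ge2$. With $2D+1$ members, every such rule comes within a constant factor of the best possible completion of every offline dataset. With $2D$ members this fails, and the posterior variance may never become small. For tabular models and exact maximization the threshold is four members, and the loss on $n$ state–action pairs is $n^{1/(K-3)}$ up to a logarithmic factor.

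## 1. Introduction

A policy learned from logged data is limited by what the log covers. Active offline RL spends a small interaction budget on the missing regions. Dukkipati et al. (2025) locate these regions through the disagreement of an ensemble. Roy, Kushwaha and Dukkipati (2026) replace the ensemble by an exact GP posterior, aiming at an $\mathcal O(1/\epsilon^2)$ guarantee. They close by arguing that the GP analysis also justifies the ensemble method.

This last step is not automatic. For data chosen in advance, a suitably perturbed ensemble is a sample from the posterior. In active RL the ensemble chooses the data, and nothing is resampled afterwards. A region where the members agree by mistake receives no queries, so the mistake can persist. We therefore ask: *how many members does a fixed ensemble need before its disagreement can replace the posterior variance?*

The answer comes from a race between two rates. In the directions being sampled, disagreement decays like $T^{-1/2}$. We show that sampling those directions can also erode the disagreement in a direction about which almost nothing is learned. The fastest possible erosion is $T^{-\kappa/2}$, where

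$$\kappa=\frac{D-1}{K-D-1}.$$

The neglected direction is forced to stand out when $\kappa<1$, that is, when $K\ge 2D+1$.

**Contributions.**

**(1)** We show that $\kappa/2$ is the exact worst-case overconfidence exponent of a fixed ensemble under adaptive data collection.

**(2)** We prove that $2D+1$ members are necessary and sufficient for all near-greedy disagreement rules to compete with the best design. The guarantee holds for every offline dataset and loses no factor that grows with the budget.

**(3)** We deduce that $\tilde{\mathcal O}(1/\epsilon^2)$ active transitions suffice in linear MDPs, with an ensemble whose size does not depend on $\epsilon$.

**(4)** For tabular models we find the threshold, four members, and the exact polynomial loss at each larger size.

## 2. Related Work

Sampling where models disagree goes back to query by committee (Seung et al., 1992) and is a common exploration method in RL (Pathak et al., 2019). We study the perturbed least-squares ensemble of Lu and Van Roy (2017) and Osband et al. (2018). Zanger et al. (2026) relate random network distillation, deep ensembles and Bayesian inference.

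The closest results concern ensemble sampling in linear bandits. Janz, Litvak and Szepesvári (2024) showed that order $D\log T$ members suffice, and Li et al. (2024) analyze a related scheme. Janz, Akhavan and Szepesvári (2026) match the regret of Thompson sampling with $2000\,D\log(T/\delta)$ members and show that $D/2$ members fail. Hwang and Oh (2026) work on lowering the $\log T$ factor. Ash et al. (2022) use a never-resampled ensemble as an uncertainty bonus. They prove a guarantee for multi-armed bandits and leave the linear case open. We are not aware of a published exact exponent or threshold for any of these methods.

We borrow from Janz, Akhavan and Szepesvári the idea of embedding the perturbations in Brownian motion. They control one direction at a time and take a union bound over directions, whereas we follow the determinants of nested submatrices. The Itô calculation for a single determinant is classical for Wishart processes (Bru, 1991). Our tabular result rests on the last-exit law of Getoor (1979). We do not use the theorem of Roy et al. (2026).

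## 3. Active Data Collection with an Ensemble

### 3.1 Preliminaries

Consider a discounted MDP with state space $\mathcal S$, finite action set $\mathcal A$, transition kernel $P$, rewards in $[0,1]$ and horizon $H=1/(1-\gamma)$. Write $\mathcal X=\mathcal S\times\mathcal A$. The learner holds $N$ offline transitions and may query $T$ further pairs $x_1,\dots,x_T\in\mathcal X$. Let $\mathcal D_t$ index the offline data together with the first $t$ queries.

### 3.2 Ensemble Modeling of Value Functions

A kernel has *dimension $D$* if $k(x,x')=\phi(x)^\top\phi(x')$ with $\phi(x)\in\mathbb R^D$. Examples are random-feature GPs, Nyström approximations with $D$ fixed inducing points, and linear heads on a fixed representation. With unit noise variance, the GP posterior variance is

$$\sigma_t^2(x)=\phi(x)^\top\Lambda_t^{-1}\phi(x),\qquad \Lambda_t=I+\sum_{i\in\mathcal D_t}\phi_i\phi_i^\top .$$

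Member $j\in\{1,\dots,K\}$ has a prior draw $g^j\sim\mathcal N(0,I_D)$ and label perturbations $\zeta_i^j\sim\mathcal N(0,1)$. These are independent, and each is drawn once. The member is

$$\theta_t^j=\arg\min_\theta\ |\theta-g^j|^2+\sum_{i\in\mathcal D_t}\big(y_i+\zeta_i^j-\phi_i^\top\theta\big)^2 .$$

The targets $y_i$ are shared by all members and are otherwise arbitrary. For example, they may be Bellman targets that are recomputed in each round. The *disagreement* $u_t(x)$ is the sample standard deviation of the $K$ predictions $\phi(x)^\top\theta_t^j$.

The targets cancel in $u_t$. Put $m=K-1$ and express the perturbations in an orthonormal basis of the zero-sum vectors in $\mathbb R^K$. Then

$$u_t(x)^2=\frac1m\,\big|\phi(x)^\top E_t\big|^2,\qquad E_t=\Lambda_t^{-1}W_t,\qquad W_t=W_{\rm prior}+\sum_{i\in\mathcal D_t}\phi_iz_i^\top. \tag{1}$$

Here $W_{\rm prior}\in\mathbb R^{D\times m}$ and $z_i\in\mathbb R^m$ have independent standard Gaussian entries. The prior acts as $D$ extra observations with features $e_1,\dots,e_D$.

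### 3.3 The Algorithm

**Algorithm 1 (disagreement sampling with tolerance $\alpha\in(0,1]$).**

1. Fit the $K$ members to the offline data.
2. For $t=1,\dots,T$, choose any $x_t$ with $u_{t-1}(x_t)\ge\alpha\max_xu_{t-1}(x)$. Observe a transition at $x_t$, draw its perturbations, and refit.
3. Compute a policy from all the data.

We call any rule for the choice in step 2 *$\alpha$-greedy*. The tolerance models inexact maximization over a continuous space.

## 4. Sample Complexity

### 4.1 Setting

We measure the collected data by $\bar\sigma_T=\max_x\sigma_T(x)$. The benchmark is the best completion of the given offline dataset:

$$(\sigma_T^*)^2=\min_{\pi}\ \max_x\ \phi(x)^\top\Big(\Lambda_0+T\,\mathbb E_{x'\sim\pi}\,\phi(x')\phi(x')^\top\Big)^{-1}\phi(x),$$

where $\pi$ ranges over distributions on $\mathcal X$. Every collection rule has $\bar\sigma_T\ge\sigma_T^*$, including rules that use the exact posterior. The Kiefer–Wolfowitz theorem gives $\sigma_T^*\le\sqrt{D/T}$. Good offline data can make $\sigma_T^*$ much smaller.

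### 4.2 Assumptions

**Assumption A1.** The set $\phi(\mathcal X)$ is compact, and $k(x,x)\le2$ for all $x$.

**Assumption A2.** The offline inputs are independent of the perturbations, and we condition on them. A query may depend on everything drawn or observed before it.

The next assumption is used only in Corollary 4.3.

**Assumption A3 (linear MDP).** For each measurable $V:\mathcal S\to[0,H]$ there is $\theta_V$ with $r+\gamma PV=\phi^\top\theta_V$ and $|\theta_V|\le B$. Given the past, each offline or active transition is drawn from the MDP.

### 4.3 Main Results

The first theorem covers every adaptive collection rule, including rules that follow trajectories.

**Theorem 4.1 (Exact overconfidence exponent).** Let $D\ge2$, $K\ge D+3$ and $\kappa=(D-1)/(K-D-1)$.

(a) For each $\varepsilon>0$ there is $C=C(D,K,\varepsilon)$ with the following property. For every kernel of dimension $D$, every offline dataset and every collection rule, with probability at least $1-\delta$,

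$$\sigma_t(x)\le (C/\delta)^{C}\,(t+1)^{\kappa/2+\varepsilon}\,u_t(x)\qquad\text{for all }t\ge0,\ x\in\mathcal X .$$

(b) There are a kernel of dimension $D$ and a collection rule such that, with positive probability, $\max_x\sigma_t(x)/u_t(x)\ge t^{\kappa/2-o(1)}$ as $t\to\infty$.

Thus no ensemble of fixed size is calibrated under all collection rules. Above a threshold, however, disagreement sampling corrects its own errors and the polynomial loss disappears.

**Theorem 4.2 (Threshold at $2D+1$).** Let $D\ge2$.

(a) If $K\ge2D+1$, there is $C=C(D,K)$ with the following property. For every kernel of dimension $D$, every offline dataset, every $T\ge1$ and every $\alpha$-greedy rule, with probability at least $1-\delta$,

$$\bar\sigma_T\le\Big(\frac{C}{\alpha\delta}\Big)^{C}\sigma_T^* . \tag{2}$$

(b) If $4\le K\le2D$ and $\alpha<1$, there are a kernel of dimension at most $D$ and an $\alpha$-greedy rule such that, without offline data,

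$$\Pr(\bar\sigma_T\ge1/2)\ge T^{-o(1)} .$$

If $5\le K\le2D-1$, they can be chosen so that, with positive probability, $\bar\sigma_T\ge1/2$ for all $T$.

Theorem 4.4(c) below treats $K=2$ and $K=3$. Hence, for any fixed $\alpha<1$, a bound of the form (2) holds **if and only if $K\ge2D+1$**.

The failure in (b) cannot be repaired by a better estimator. The rule ignores the labels, so for labels generated by the GP, $\sigma_T^2(x)$ is the Bayes mean squared error.

**Corollary 4.3 (Active offline RL).** Assume A1–A3, $D\ge2$ and $K\ge2D+1$. Let $\pi_T$ be obtained by fitted value iteration on the data of Algorithm 1. With probability at least $1-2\delta$,

$$\|V^*-V^{\pi_T}\|_\infty\le\Big(\frac C{\alpha\delta}\Big)^{C}H^2\Big(B+H\sqrt{D\log\tfrac{2(N+T)H}{\delta}}\Big)\,\sigma_T^* ,$$

where $C=C(D,K)$. With the other parameters fixed, $\tilde{\mathcal O}(1/\epsilon^2)$ active transitions therefore give an $\epsilon$-optimal policy.

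Theorem 4.2 concerns the worst kernel of a given dimension. In a tabular model, sampling one point cannot erode the disagreement at another, and the threshold is lower.

**Theorem 4.4 (Tabular models).** Let $|\mathcal X|=n$, $k(x,x')=\mathbf 1\{x=x'\}$ and $\alpha=1$.

(a) Let $K\ge4$. For every offline dataset and every $T$, with probability at least $1-\delta$,

$$\bar\sigma_T\le C\sqrt{1+\frac{\log(2n/\delta)}K}\ \Big(\frac{2n}\delta\Big)^{1/(K-3)}\sigma_T^*,$$

where $C$ is an absolute constant.

(b) Let $K\ge4$, with no offline data. For $n\ge n_0(K)$ and $T\ge T_0(n,K)$, we have $\bar\sigma_T\ge c_K\,n^{1/(K-3)}\sigma_T^*$ with probability at least $1/2$.

(c) Let $K\in\{2,3\}$ and $n=2$. For every large $T$ there is an offline dataset on which $\bar\sigma_T\ge cT^{1/8}\sigma_T^*$ with probability at least $c$, where $c>0$ is an absolute constant.

## 5. Concluding Remarks

A fixed ensemble can replace the GP posterior in active offline RL, and the number of members required does not depend on the budget or the offline data. For near-greedy rules on kernels of dimension $D$, that number is exactly $2D+1$.

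The results have three limits.

- The constants in Theorems 4.1 and 4.2 depend on $D$ and $K$. We have not estimated them, and they may be large near the threshold.
- Theorem 4.2(b) needs $\alpha<1$, although $\alpha$ may be arbitrarily close to 1. For exact maximization we know only that the threshold lies between $D+1$ and $2D+1$. The lower end holds because, on the unit ball without offline data, exact maximizers stay in the column space of $W_{\rm prior}$.
- The analysis assumes fixed features and targets shared by all members.

# Appendix

## A. Notation and Standard Facts

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\preceq$ for the Loewner order. Throughout, $m=K-1$ and $\kappa=(D-1)/(m-D)$. We use the following facts.

**(F1)** (Abbasi-Yadkori et al., 2011.) Let $x_i$ be predictable vectors and let $\eta_i$ be conditionally 1-sub-Gaussian. Fix $\lambda>0$ and put $M_t=\lambda I+\sum_{i\le t}x_ix_i^\top$. With probability at least $1-\delta$, for all $t$,

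$$\Big|M_t^{-1/2}\sum_{i\le t}\eta_ix_i\Big|^2\le\log\det(M_t/\lambda)+2\log(1/\delta).$$

**(F2)** Let $B$ be a Brownian motion in $\mathbb R^m$ started at 0, with $m\ge3$. Then $|B_t|=t^{1/2+o(1)}$ almost surely, by Dvoretzky and Erdős (1951) and the law of the iterated logarithm. If $L$ is the last time at which $|B_t|\le\vartheta$, then $\vartheta^2/L\sim\chi^2_{m-2}$ (Getoor, 1979).

**(F3)** A continuous local martingale $M$ started at 0 satisfies $\Pr(\sup|M|\ge a,\ \langle M\rangle_\infty\le v)\le2e^{-a^2/(2v)}$. A locally square-integrable discrete martingale satisfies $M_t=o(\langle M\rangle_t)+O(1)$ almost surely.

## B. Key Lemmas

**Lemma B.1 (Adaptive Gaussian sketch).** Let $m\ge D+2$ and $\varepsilon>0$. Let $x_i\in\mathbb R^D$ be predictable, and let $z_i\sim\mathcal N(0,I_m)$ be independent of the past. Put $W_t=\sum_{i\le t}x_iz_i^\top$ and $\Lambda_t=\sum_{i\le t}x_ix_i^\top$. For every $\lambda\in(0,1]$,

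$$\Pr\big(\exists t:\ \lambda I\preceq\Lambda_t\preceq I\ \text{ and }\ W_tW_t^\top\not\succeq\lambda^{\kappa+\varepsilon}\Lambda_t\big)\le C\lambda^c,$$

where $c,C>0$ depend only on $D,m,\varepsilon$.

**Role:** Overconfidence is controlled by the conditioning of the design. The number of samples does not enter.

**Lemma B.2 (Steering).** Let $D\ge2$ and $m\ge D+1$. Take $\mathcal X=[-1,1]\times\{1,\dots,D-1\}$ and $\phi(s,a)=(e_a,s)$, with no offline data. Let $g$ be the last row of $W_{\rm prior}$.

There are a predictable sequence $(s_t,a_t)$ in $\mathbb R\times\{1,\dots,D-1\}$, a finite random variable $Z$, and a nondecreasing random sequence $Z_t$, such that $(Z,(Z_t)_t)$ is independent of $|g|$. Almost surely $Z_t\le t^{(1-\kappa)_+/2+o(1)}$, and $Z_t$ is bounded if $\kappa>1$. Almost surely on the event $\{|g|Z\le1\}$:

1. $|s_t|\le1$ and $\bar\sigma_t\ge1/2$ for all $t$.
2. $u_t(s_{t+1},a_{t+1})\ge(1-2|g|Z_t)\max_xu_t(x)$ for all $t$.
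3. $\min_{w\ne0}|w^\top W_t|^2/(w^\top\Lambda_tw)\le t^{-\kappa+o(1)}$.

**Role:** One construction shows that both the exponent and the threshold are sharp.

Both lemmas are proved in Appendix D.

## C. Proofs of the Main Theorems

### C.1 Proof of Theorem 4.1

**(a)** By A1, $\Lambda_0\preceq\Lambda_t\preceq(1+2t)\Lambda_0$. For dyadic $\lambda$, apply Lemma B.1 to the vectors $\sqrt\lambda\,\Lambda_0^{-1/2}\phi_i$, including the prior and offline observations. Outside an event of probability $C\lambda^c$,

$$W_tW_t^\top\succeq\lambda^{\kappa+\varepsilon}\Lambda_t\qquad\text{whenever }1+2t\le1/\lambda.$$

Take a union bound over dyadic $\lambda\le\lambda_0$, where $\lambda_0=(\delta/C')^{1/c}$ and $C'$ is a large constant. For each $t$ use the largest admissible $\lambda$, which is at least $\lambda_0/(2+4t)$. By (1), $u_t(x)^2\ge\lambda^{\kappa+\varepsilon}\sigma_t(x)^2/m$, which gives the claim.

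**(b)** Take the linear kernel on the ball of radius $\sqrt2$, and follow the queries of Lemma B.2 while they lie in the ball. The event $\{|g|Z\le1\}$ has positive probability. For $x$ proportional to $\Lambda_tw$,

$$\frac{u_t(x)^2}{\sigma_t(x)^2}=\frac{|w^\top W_t|^2}{m\,w^\top\Lambda_tw}.$$

Now apply property 3. ∎

### C.2 Proof of Theorem 4.2(a)

The proof has three steps. We normalize by the optimal design, show that a poorly conditioned design forces large disagreement, and show that this cannot last for $T$ rounds. Constants depend only on $D$ and $K$.

**Step 1: Normalization.** Let $\Lambda^*=\Lambda_0+T\,\mathbb E_\pi\phi\phi^\top$ attain $\sigma_T^*$. Every feature satisfies $\phi\phi^\top\preceq(\sigma_T^*)^2\Lambda^*$, and $T(\sigma_T^*)^2\le D$. Hence $\Lambda_t\preceq(1+D)\Lambda^*$ for $t\le T$.

Change coordinates so that $(1+D)\Lambda^*=I$. This leaves $u_t$ and $\sigma_t$ unchanged. Write $\lambda_t$ for the smallest eigenvalue of $\Lambda_t$. Then $\Lambda_t\preceq I$ and

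$$\bar\sigma_T\le\sigma_T^*/\sqrt{\lambda_T}. \tag{3}$$

**Step 2: Small $\lambda_t$ forces large disagreement.** Since $m\ge2D\ge D+2$, Lemma B.1 applies and $\kappa<1$. Put $\eta=(1-\kappa)/4$ and fix a small $\bar\lambda>0$.

For each dyadic $\lambda\le\bar\lambda$, apply Lemma B.1 with $\kappa+\varepsilon=1-2\eta$. Also apply (F1) to each column of $W_t$, with regularizer $\lambda$ and failure probability $\lambda$. At time $t$ use the dyadic $\lambda\in(\lambda_t/2,\lambda_t]$. Outside an event of probability $C\bar\lambda^{c}$, every $t\le T$ with $\lambda_t\le\bar\lambda$ then satisfies

$$W_tW_t^\top\succeq(\lambda_t/2)^{1-2\eta}\Lambda_t,\qquad \|\Lambda_t^{1/2}E_t\|^2\le C\log(2/\lambda_t). \tag{4}$$

Let $w$ be a unit eigenvector of $\Lambda_t$ for $\lambda_t$. Then

$$\|E_t\|^2\ge|w^\top W_t|^2/\lambda_t^2\ge\lambda_t^{-2\eta}/2.$$

On the other hand, $\Lambda_0\preceq\Lambda_t$ gives

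$$\frac{\|E_t\|^2}{1+D}=\|E_t^\top\Lambda^*E_t\|\le\|\Lambda_t^{1/2}E_t\|^2+T\max_x|\phi(x)^\top E_t|^2 .$$

If $\bar\lambda$ is below a suitable constant, it follows that $\max_x|\phi(x)^\top E_t|^2\ge c\lambda_t^{-2\eta}/T$.

By Cauchy–Schwarz, $|\phi(x)^\top E_t|\le\sigma_t(x)\|\Lambda_t^{1/2}E_t\|$. The rule is $\alpha$-greedy, so by (4), again for small $\bar\lambda$,

$$\sigma_t^2(x_{t+1})\ge\alpha^2\lambda_t^{-\eta}/T. \tag{5}$$

**Step 3: Growth of the determinant.** Suppose that $\lambda_T\le\bar\lambda$. Then (5) holds for all $t<T$. Put $p=\eta/(2D)$. We have $\det\Lambda_{t+1}=(1+\sigma_t^2(x_{t+1}))\det\Lambda_t$ and $\det\Lambda_t\ge\lambda_t^D$. Also $(1+v)^p-1\ge pv/2$ for $0\le v\le2$. Therefore

$$(\det\Lambda_{t+1})^p-(\det\Lambda_t)^p\ge\frac{p\alpha^2\lambda_t^{-\eta/2}}{2T}\ge\frac{p\alpha^2\bar\lambda^{-\eta/2}}{2T}.$$

Sum over $t<T$ and use $\det\Lambda_T\le1$ to get $\bar\lambda\ge(p\alpha^2/2)^{2/\eta}$.

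Now take $\bar\lambda=(\alpha\delta/C')^{C'}$ with $C'$ large. The last inequality is then false, and the exceptional event has probability at most $\delta$. So $\lambda_T>\bar\lambda$ with probability at least $1-\delta$, and (3) gives (2). ∎

### C.3 Proof of Theorem 4.2(b)

We apply Lemma B.2 in a dimension $D'\le D$. The rule follows the queries of the lemma while they lie in $\mathcal X$ and are $\alpha$-greedy. After the first violation it maximizes exactly. By properties 1 and 2,

$$\Pr(\bar\sigma_T\ge1/2)\ge\Pr\big(|g|Z\le1,\ 2|g|Z_T\le1-\alpha\big).$$

Suppose first that $5\le K\le2D-1$, and take $D'=\lfloor K/2\rfloor+1$. Then $m\ge D'+1$ and $(D'-1)/(m-D')>1$, so $Z_T$ is bounded. By independence, the event on the right holds for all $T$ at once with positive probability.

In the remaining cases $K$ is even, and we take $D'=K/2$. Then $m\ge D'+1$ and $(D'-1)/(m-D')=1$, so $Z_T\le T^{o(1)}$. For each $\varepsilon>0$ and all large $T$, the probability is at least $\frac12\Pr(|g|\le T^{-\varepsilon})\ge cT^{-m\varepsilon}$. ∎

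### C.4 Proof of Corollary 4.3

Let $n=N+T$. For $V:\mathcal S\to[0,H]$ define

$$\hat\theta_V=\Lambda_T^{-1}\sum_i\phi_i\big(r_i+\gamma V(s_i')\big).$$

The targets lie in $[0,H]$, so $|\hat\theta_V|\le H\sqrt n$. Fitted value iteration starts from $Q_0=0$ and sets $Q_{j+1}=\phi^\top\hat\theta_{V_j}$, where $V_j$ is $\max_aQ_j(\cdot,a)$ clipped to $[0,H]$.

Apply (F1) to the clipped value functions whose parameters lie in a $1/n$-net of the ball of radius $H\sqrt n$. Passing to a net point changes each noise term by $O(1/n)$, and hence changes the self-normalized sum by $O(1)$. So with probability at least $1-\delta$, for all $j$,

$$\|Q_{j+1}-r-\gamma PV_j\|_\infty\le\beta\bar\sigma_T,\qquad\beta=B+CH\sqrt{D\log(2nH/\delta)} .$$

Thus $\|Q_{j+1}-Q^*\|_\infty\le\beta\bar\sigma_T+\gamma\|Q_j-Q^*\|_\infty$, and the error is at most $2H\beta\bar\sigma_T$ for large $j$. The greedy policy loses at most $2H$ times this error. Now apply (2). ∎

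### C.5 Proof of Theorem 4.4

Say that a point has *index* $j$ after $j-1$ observations. Its posterior variance is then $1/j$, and $\sqrt m\,u(x)=|B^x_j|/j$, where the $B^x$ are independent Brownian motions in $\mathbb R^m$. Call $|B^x_j|/j$ the *score* of $x$.

Let $q=K-3$ and $\tau_x(\vartheta)=\inf\{t>0:|B^x_t|\le\vartheta t\}$. For $K\ge4$, time inversion and (F2) give

$$\vartheta^2\tau_x(\vartheta)\sim\chi^2_q. \tag{6}$$

**(a)** Let $j_x^0$ be the offline index of $x$ and let $J=(\sigma_T^*)^{-2}$. Then $\sum_x(J-j_x^0)_+=T$. Put $j_x=\max(j_x^0,\lfloor J\rfloor)\ge J/2$ and

$$\vartheta^2=2\big(2m+3\log(2n/\delta)\big)/J.$$

We use the tail bound $\Pr(\chi_m^2>2m+3y)\le e^{-y}$. With probability at least $1-\delta/2$, every $x$ has score at most $\vartheta$ at index $j_x$. While the largest score exceeds $\vartheta$, no point passes its index $j_x$. So all scores are at most $\vartheta$ at some time $t\le T$. At that time each index is at least $\tau_x(\vartheta)$.

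Next use (6) and the bound $\Pr(\chi_q^2\le qy)\le(ey)^{q/2}$. With probability at least $1-\delta/2$, every $\tau_x(\vartheta)$ is at least $q(\delta/2n)^{2/q}/(e\vartheta^2)$. Hence

$$\bar\sigma_T^2\le e\vartheta^2(2n/\delta)^{2/q}/q,$$

and the claim follows from $q\ge K/4$.

**(b)** Let $\hat\tau_x$ be the first integer index at which the score of $x$ is at most $\vartheta$, and take $\vartheta^2=nq/(2T)$. A Brownian path enters the open set $\{|B_t|<t\}$ immediately after touching its boundary. So by scaling and (6), $\vartheta^2\hat\tau_x\to\chi_q^2$ in law as $T\to\infty$.

For large $n$, and then large $T$, both of the following hold with probability at least $1/2$:

$$\sum_x(\hat\tau_x-1)\ge T,\qquad\min_x\vartheta^2\hat\tau_x\le C_Kn^{-2/q}.$$

No point passes $\hat\tau_x$ before every point has reached its own. So the first inequality implies that all indices at time $T$ are at most $\hat\tau_x$. The second then gives $\bar\sigma_T^2\ge\vartheta^2n^{2/q}/C_K$. Finally, $(\sigma_T^*)^2\le n/T$.

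**(c)** Give point 1 exactly $T$ offline observations and point 2 none. Then $\sigma_T^*=(T+1)^{-1/2}$. With probability bounded below, $|B^1_t|>3\sqrt T$ on $[T,3T]$. The score of point 1 then exceeds $T^{-1/2}$ throughout the run.

Let $m=2$. At time $T^{5/8}$, the motion $B^2$ has norm $T^{5/16+o(1)}$ in probability. The logarithm of the norm is harmonic in the plane. So the probability that $B^2$ then reaches radius 1 before radius $T^{3/8}/\log T$ tends to

$$\frac{3/8-5/16}{3/8}=\frac16.$$

It reaches one of the two radii before time $T^{3/4}$ with probability tending to 1.

Thus, with probability at least $1/6-o(1)$, some integer $j\in[T^{5/8},T^{3/4}+1]$ has $|B_j^2|\le T^{1/8}$. The score at this index is at most $T^{-1/2}$. The same holds for $m=1$, by projecting on one coordinate.

The events for the two points are independent. When both occur, point 2 never passes index $j$, so $\bar\sigma_T\ge(T^{3/4}+1)^{-1/2}$. ∎

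## D. Full Proofs of the Lemmas

### D.1 Proof of Lemma B.1

Fix a small $\eta>0$. We may assume that $\lambda$ is small in terms of $D,m,\eta$. Write $a\lesssim b$ for $a\le\lambda^{-C\eta}b$, where $C$ depends only on $D$ and $m$. In particular, constants and fixed powers of $\log(1/\lambda)$ are $\lesssim1$. "With high probability" means outside an event of probability $C'\lambda^{c'}$, where $c'$ and $C'$ may also depend on $\eta$.

**Step 0: Reductions.** It suffices to treat a finite horizon, with constants that do not depend on it. Since $\Lambda_t$ is predictable, we may stop the sequence just before $\Lambda_t\preceq I$ fails.

Prepend $D$ virtual observations with features $\lambda^me_1,\dots,\lambda^me_D$. With high probability, they change $W_t$ by a matrix of norm $\lesssim\lambda^m$. For the augmented sequence, put $G_t=W_tW_t^\top$. We will show that, with high probability,

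$$\operatorname{tr}(G_t^{-1}\Lambda_t)\lesssim\lambda^{-\kappa}\qquad\text{whenever }\Lambda_t\succeq\lambda I. \tag{7}$$

For unit $w$, this gives $|w^\top W_t|\gtrsim\lambda^{\kappa/2}(w^\top\Lambda_tw)^{1/2}\ge\lambda^{(\kappa+1)/2}$. Since $(\kappa+1)/2\le m/4$, removing the virtual observations changes the left side by a factor of at most two. So (7) proves the lemma once $\eta$ is small in terms of $\varepsilon$.

Start time just after the virtual observations, and realize each $z_i$ as a unit increment of a Brownian motion $B$ in $\mathbb R^m$. Then $dW=x\,dB^\top$ and $d\Lambda=xx^\top dt$, where $x$ is predictable and piecewise constant. With high probability,

$$\sup_t\|W_t\|\lesssim1,\qquad\Lambda_0=\lambda^{2m}I\preceq\lambda^{-\eta}G_0 . \tag{8}$$

The first bound is Doob's inequality. The second holds because $\lambda^{-m}W_0$ is a standard Gaussian matrix.

Fix any orthonormal basis of $\mathbb R^D$. Let $G_j$ be the Gram matrix of the first $j$ rows of $W$. Let $U_j\in\mathbb R^m$ be the minimum-norm solution of the first $j$ equations of $WU=x$, and put $U_0=0$. Then $|U_j|$ is nondecreasing in $j$. Replacing $W$ by $W+xz^\top$ multiplies $\det G_j$ by

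$$(1+U_j\cdot z)^2+|U_j|^2|z_\perp|^2,$$

where $z_\perp$ is the component of $z$ orthogonal to those rows. To verify this, change coordinates so that only one row moves.

This factor vanishes only on an affine subspace of codimension $m-j+1\ge3$. Brownian motion avoids such a subspace, so $G$ stays invertible. For $h_j=\frac12\log\det G_j$, with $h_0=0$, Itô's formula gives

$$dh_j=U_j\cdot dB+\tfrac12(m-j-1)|U_j|^2dt. \tag{9}$$

**Step 1: $G$ changes substantially only logarithmically often.** Define the clock

$$\Gamma_t=\int_0^t|U_D|^2ds=\int_0^tx^\top G^{-1}x\,ds.$$

By (9) and $m\ge D+2$, the process $\exp(-h_D/2+\Gamma/8)$ is a nonnegative local supermartingale. Ville's inequality and (8) give $\Gamma_\infty\le C\log(1/\lambda)$ with high probability.

Split time into *epochs*. An epoch that starts at time $\tau$ ends when $G_\tau/4\prec G_t\prec4G_\tau$ first fails. For it to end, the martingale $G_\tau^{-1/2}(W_t-W_\tau)$ must reach norm $1/2$. The total quadratic variation of its entries is at most $4m\,\Delta\Gamma$, where $\Delta\Gamma$ is the clock increment in the epoch.

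Let $a=1/(32m)$. By Doob's inequality, the conditional probability that the epoch ends with $\Delta\Gamma\le a$ is at most $16ma=1/2$. Hence

$$\mathbb E\big[e^{-\Delta\Gamma/a}\mathbf 1\{\text{the epoch ends}\}\mid\mathcal F_\tau\big]\le0.7 .$$

So the probability that $n$ epochs end while $\Gamma_\infty\le v$ is at most $e^{v/a}\,0.7^n$. With high probability there are $O(\log(1/\lambda))$ epochs.

**Step 2: A basis that stays generic.** Now choose the basis uniformly at random, independently of the process. The clock and the epochs do not depend on the basis.

Let $\nu_1\ge\dots\ge\nu_D$ be the singular values of $W$. At the start of an epoch, the Cauchy–Binet formula gives

$$|\det O_j|\,\nu_1\cdots\nu_j\le e^{h_j}\le\nu_1\cdots\nu_j,$$

where $O_j$ is the leading $j\times j$ block of a Haar orthogonal matrix. The variable $(\det O_j)^2$ is a product of independent beta variables for $j<D$, and equals 1 for $j=D$. So $|\det O_j|\ge\lambda^\eta$ with high probability.

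Take a union bound over $j$ and over the epochs. Within an epoch, $e^{h_j}$ and $\nu_j$ change by bounded factors. Let $d_j=e^{h_j-h_{j-1}}$ be the distance from row $j$ to the span of the earlier rows. With high probability,

$$\nu_j\lesssim d_j\lesssim\nu_j\qquad\text{for all }j\text{ and all times.} \tag{10}$$

**Step 3: Almost monotone quantities.** Define

$$\ell_j=\big(d_j^{\,m-j}\,d_1\cdots d_{j-1}\big)^{1/(m-1)} .$$

Then $(m-1)\log\ell_j=(m-j)h_j-(m-j-1)h_{j-1}$. By (9), this process has drift

$$\tfrac12(m-j)(m-j-1)\big(|U_j|^2-|U_{j-1}|^2\big)\ge0 .$$

Its martingale part has quadratic variation $O(\Gamma_\infty)=O(\log(1/\lambda))$. By (F3), that part stays below $\eta\log(1/\lambda)$ in absolute value with high probability. Thus

$$\ell_j(s)\lesssim\ell_j(t)\qquad\text{for all }s\le t. \tag{11}$$

Next, $(\ell_j/d_j)^{m-1}=\prod_{i<j}(d_i/d_j)$. With $\nu$ in place of $d$, this product is at least 1 and is nondecreasing in $j$. So (10) gives

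$$1\lesssim\ell_i/d_i\lesssim\ell_j/d_j\qquad\text{for }i\le j. \tag{12}$$

The rest of the proof is deterministic.

**Step 4: The past size of a current direction.** Let $w_j(t)\in e_j+\operatorname{span}(e_1,\dots,e_{j-1})$ be such that $w_j(t)^\top W_t$ is the $j$th Gram–Schmidt residual. These vectors are orthogonal for the form $G_t$, with norms $d_j(t)$. We claim that

$$|w_j(t)^\top W_s|\lesssim\ell_j(t)\qquad\text{for all }s\le t. \tag{13}$$

First let $t'$ and $t''$ lie in one closed epoch, and write

$$w_j(t'')=w_j(t')+\sum_{i<j}a_iw_i(t').$$

The forms $G_{t'}$ and $G_{t''}$ agree within a factor of 16. Therefore

$$\sum_{i<j}a_i^2d_i(t')^2\le|w_j(t'')^\top W_{t'}|^2\le16\,d_j(t'')^2\le256\,d_j(t')^2 .$$

By (12), $|a_i|\lesssim\ell_j(t')/\ell_i(t')$.

We prove (13) by induction on $j$. Choose $s=t_0\le\dots\le t_n=t$, with $n=O(\log(1/\lambda))$, so that consecutive times share an epoch. Telescoping gives

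$$|w_j(t)^\top W_s|\lesssim d_j(s)+\sum_{l<n}\sum_{i<j}\frac{\ell_j(t_l)}{\ell_i(t_l)}\,|w_i(t_l)^\top W_s|\lesssim\ell_j(s)+\sum_{l<n}\ell_j(t_l)\lesssim\ell_j(t).$$

The second inequality uses (12) and the induction hypothesis, and the third uses (11). The induction has depth $D$, so the constant implicit in $\lesssim$ still depends only on $D$ and $m$.

**Step 5: Conclusion.** By Cauchy–Schwarz, $xx^\top\preceq(x^\top G^{-1}x)\,G$. Together with (8), this gives

$$\Lambda_t\preceq\lambda^{-\eta}G_0+\int_0^tG_s\,d\Gamma_s .$$

So (13) and Step 1 yield $w_j(t)^\top\Lambda_tw_j(t)\lesssim\ell_j(t)^2$.

We have $G^{-1}=\sum_jw_jw_j^\top/d_j^2$, and every $d_i\lesssim1$. Using (12),

$$\operatorname{tr}(G_t^{-1}\Lambda_t)\lesssim(\ell_D/d_D)^2\lesssim d_D^{-2(D-1)/(m-1)} .$$

If $\Lambda_t\succeq\lambda I$, then $|w_D|\ge1$ gives

$$\lambda\lesssim\ell_D^2\lesssim d_D^{\,2(m-D)/(m-1)} .$$

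Eliminating $d_D$ gives $\operatorname{tr}(G_t^{-1}\Lambda_t)\lesssim\lambda^{-(D-1)/(m-D)}$, which is (7). ∎

### D.2 Proof of Lemma B.2

Let $R_1,\dots,R_{D-1}\in\mathbb R^m$ be the first $D-1$ rows of $W_t$, and let $G$ now denote their Gram matrix. Decompose the last row as

$$R_D=b+\sum_{a<D}\beta_aR_a,\qquad b\perp R_1,\dots,R_{D-1}.$$

Let $n_a$ be one plus the number of queries with action $a$, and put $\vartheta_t=\max_a|R_a|/n_a$. The rule is

$$a_{t+1}=\arg\max_a|R_a|/n_a,\qquad s_{t+1}=\beta_{a_{t+1}},$$

with the right-hand sides evaluated at time $t$. Let $\mu_a=n_a^{-1}\sum_{i\le t:\,a_i=a}s_i$ and $Y_a=n_a(\beta_a-\mu_a)$.

The actions and the first $D-1$ rows do not depend on $g$. Given the other randomness, $b,\beta,s,\mu$ and $Y$ are linear in $g$. In Steps 1–3 we normalize $g$ to unit length, so these quantities are independent of the original $|g|$. All asymptotic statements hold almost surely.

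**Step 1: The first $D-1$ rows.** We can write $R_a=B^a_{n_a}$ for independent Brownian motions $B^a$ in $\mathbb R^m$, where $m\ge3$. By (F2), $|B_n^a|/n=n^{-1/2+o(1)}$.

Consider the action queried most often up to time $t$. When it was last chosen, its ratio $|R_a|/n_a$ was $t^{-1/2+o(1)}$ and was the largest. Hence, for every $a$,

$$n_a=t^{1+o(1)},\qquad|R_a|=t^{1/2+o(1)},\qquad\vartheta_t=t^{-1/2+o(1)} .$$

Suppose that row $a$ receives the increment $z$. The orthogonal complement of the other $D-2$ rows has dimension $m-D+2\ge3$. Let $v$ and $z'$ be the projections of $R_a$ and $z$ on this complement. Then $\det G$ is multiplied by $|v+z'|^2/|v|^2$. The function $1/|v|$ is superharmonic in dimension at least three, so $(\det G)^{-1/2}$ is a supermartingale.

Let $t_i$ be the first time that $\vartheta_t\le2^{-i}$. Then $t_i=4^{i(1+o(1))}$. At time $t_i$, each $n_a$ is the first $n$ with $|B_n^a|/n\le2^{-i}$, which depends only on the norms of $B^a$. So the directions of the rows at time $t_i$ are independent and uniform.

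Fix $\varepsilon>0$. By Borel–Cantelli, the Gram determinant of these directions eventually exceeds $2^{-\varepsilon i}$. By Ville's inequality and Borel–Cantelli, eventually $\inf_{t\ge t_i}\det G_t\ge2^{-\varepsilon i}\det G_{t_i}$. So $\det G_t\ge t^{D-1-o(1)}$. Since $\|G_t\|\le t^{1+o(1)}$, all eigenvalues of $G_t$ are $t^{1+o(1)}$.

**Step 2: Erosion of $b$.** When $R_a$ gains $z$, the last row gains $\beta_az$. So the decomposition of $R_D$ remains valid with the old $b$ and $\beta$ and the new rows. Restoring orthogonality gives

$$|b_t|^2=|b_{t-1}|^2\Big(1-\frac{(z\cdot\hat b)^2}{|v+z'|^2}\Big),\qquad\beta_t-\beta_{t-1}=(z\cdot b_{t-1})\,G_t^{-1}e_a, \tag{14}$$

where $\hat b=b_{t-1}/|b_{t-1}|$. As $|v|\to\infty$,

$$\mathbb E\log\frac{|v+z'|^2}{|v|^2}=\frac{m-D+o(1)}{|v|^2},\qquad\mathbb E\frac{(z\cdot\hat b)^2}{|v+z'|^2}=\frac{1+o(1)}{|v|^2}.$$

Both random variables have variance $O(|v|^{-2})$.

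By Step 1, $|v_t|\to\infty$. Put $\Gamma_t=\sum_{i\le t}|v_i|^{-2}$. Then (F3) and $\log(1-y)\le-y$ give

$$\log\det G_t=(m-D+o(1))\Gamma_t+O(1),\qquad\log|b_t|^2\le-(1+o(1))\Gamma_t+O(1).$$

Step 1 also gives $\log\det G_t=(D-1+o(1))\log t$. So $\Gamma_t=(\kappa+o(1))\log t$, and

$$|b_t|\le t^{-\kappa/2+o(1)}. \tag{15}$$

For $w=(-\beta,1)$ we have $w^\top W_t=b_t^\top$ and $w^\top\Lambda_tw\ge1$. This proves property 3.

**Step 3: Control of $Y$.** The choice of $s_t$ gives, for every $a$,

$$Y_{t,a}-Y_{t-1,a}=n_a(t)\,(\beta_{t,a}-\beta_{t-1,a}).$$

By (14), (15) and Step 1, this increment has size at most $t^{-\kappa/2+o(1)}$.

The increment is also conditionally symmetric. Indeed, reflecting $z$ in the hyperplane orthogonal to $b_{t-1}$ preserves $G_t$ and changes the sign of $z\cdot b_{t-1}$. Fix $\varepsilon>0$ and replace the increment by zero whenever its size exceeds $t^{-\kappa/2+\varepsilon}$. This gives martingale differences and alters only finitely many terms.

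If $\kappa>1$, the variances are summable for small $\varepsilon$, so $Y_t$ converges. In general, Azuma's inequality and Borel–Cantelli give

$$y_t:=\max_a|Y_{t,a}|\le t^{(1-\kappa)_+/2+o(1)}. \tag{16}$$

**Step 4: The last coefficient is not learned.** Its posterior variance is $1/\omega$, where $\omega$ is the Schur complement

$$\omega=1+\sum_is_i^2-\sum_an_a\mu_a^2\ \ge1.$$

A query with action $a$ has $s-\mu_a=Y_a/n_a$. It changes $\mu_a$ by $Y_a/(n_a(n_a+1))$, and it increases $\omega$ by

$$\frac{n_a}{n_a+1}(s-\mu_a)^2\le\frac{Y_a^2}{n_a^2}.$$

Since $\kappa>0$, (16) shows that both sequences of changes are absolutely summable and that $Y_a/n_a$ is bounded.

Now restore the length of $g$. There is a finite $Z$, independent of $|g|$, such that at all times

$$|s_t|\le|g|Z,\qquad|\mu_a|\le|g|Z,\qquad\omega\le1+|g|^2Z^2.$$

On $\{|g|Z\le1\}$ we get

$$\bar\sigma_t^2\ge\tfrac12\big(\sigma_t^2(1,a)+\sigma_t^2(-1,a)\big)\ge1/\omega\ge1/2,$$

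which proves property 1.

**Step 5: The rule is nearly greedy.** Write $E_1,\dots,E_D$ for the rows of $\Lambda_t^{-1}W_t$. Solving the linear system gives

$$E_a=\frac{R_a}{n_a}-\mu_aE_D\quad(a<D),\qquad\omega E_D=R_D-\sum_{a<D}\mu_aR_a=b+\sum_{a<D}Y_a\frac{R_a}{n_a}.$$

Using the normalized quantities of Steps 1–3, define

$$Z_t=2\max_{i\le t}\big(|b_i|/\vartheta_i+Dy_i\big).$$

Step 1, (15) and Step 3 give the stated growth of $Z_t$, and show that it is bounded if $\kappa>1$. Also $2|E_D|\le|g|Z_t\vartheta_t$.

On $\{|g|Z\le1\}$ we have $|s-\mu_a|\le2$ for every $(s,a)\in\mathcal X$. Therefore

$$\sqrt m\,u_t(s,a)=\Big|\frac{R_a}{n_a}+(s-\mu_a)E_D\Big|$$

differs from $|R_a|/n_a$ by at most $|g|Z_t\vartheta_t$. At the chosen point it is at least $(1-|g|Z_t)\vartheta_t$, and everywhere it is at most $(1+|g|Z_t)\vartheta_t$. Since $(1-y)/(1+y)\ge1-2y$ for $y\ge0$, property 2 follows. ∎
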